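# Newton-secant method for functions with values in a cone: how much smoothness compensates an unbounded inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $f(x)+g(x)\in K$, where $f$ is differentiable, $g$ has divided differences and $K$ is a closed convex cone. Pietrus and Jean-Alexis proved semilocal convergence of the Newton-secant method when the linearized problems have bounded inverses and the linearization error is of second order. We relax both assumptions. In a scale of reflexive Banach spaces, the inverses may have norm $M(\delta)$ for a loss $\delta$ of regularity, and the error is governed by any concave modulus $\omega$. An explicit integral condition on $(M,\omega)$ gives convergence when the starting points are close and the first step is small. Up to a factor 32 in $M$, this condition is also necessary. If $\delta^aM(\delta)$ is nonincreasing for some $a>1$, it is necessary even for guaranteeing that a solution exists. For linear $\omega$ it reads $\int_0^1\log^+\log^+M<\infty$, and the R-order $\frac{1+\sqrt5}{2}$ is then preserved.

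*2020 Mathematics Subject Classification:* 49J53, 47J07, 65J15.

*Key words:* variational inclusion, divided differences, convex process, majorizing sequence, scale of Banach spaces.

## 1. Introduction

Systems of equations and inequalities can be written as variational inclusions
$$F(x):=f(x)+g(x)\in K, \tag{1}$$
where $f,g$ act between Banach spaces $X$ and $Y$, and $K\subset Y$ is a nonempty closed convex cone.

For $g=0$, Robinson [18] extended Newton's method to (1) by taking the shortest step that solves the linearized inclusion. For $K=\{0\}$, Cătinaş [4] combined the derivative of $f$ with a divided difference of $g$. Pietrus and Jean-Alexis [15] joined the two ideas. Put
$$A(v,w)=f'(w)+[v,w;g],\qquad T(v,w)d=A(v,w)d-K .$$
Their iterate $x_{k+1}$ is a point nearest to $x_k$ such that $F(x_k)+A(x_{k-1},x_k)(x_{k+1}-x_k)\in K$. Their main result [15, Theorem 4.1] assumes that $X$ is reflexive, that $T(x_0,x_1)$ is onto, and that on a sufficiently large ball
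$$\begin{gathered}\|T^{-1}(x_0,x_1)\|\le B,\qquad \|A(v,w)-A(x_0,x_1)\|\le M_1<1/B,\\ \|f'(v)-f'(w)\|\le L\|v-w\|,\qquad \|[v,w,z;g]\|\le H,\\ \|x_1-x_0\|,\ \|x_2-x_1\|\le\alpha\le M_0:=\frac{B}{1-BM_1},\qquad q:=M_0^2\Big(\frac L2+2H\Big)<1 .\end{gathered}\tag{2}$$
It concludes that the method converges with R-order $(1+\sqrt5)/2$.

Later work on Newton's method for cones introduced the weak Robinson condition [14], majorant conditions [2, 8] and inexact steps [9]. A Newton-secant method for generalized equations is studied under a Hölder condition in [1], and general moduli for divided differences appear in [11]. These results control the inverse of the linearization in one fixed norm of $X$. Such control is typically unavailable in problems with small divisors.

For equations, the classical remedy is to weaken the norm slightly at each step. It is due to Kolmogorov [13], and Zehnder [20] gave an abstract version with quadratic remainders, polynomial losses and approximate inverses. Larger losses are handled by Bruno-type summability conditions; see Rüssmann [19] and Garay and van Straten [10]. Fečkan [7] extended Pták's nondiscrete induction to scales. The existence theorems of [5, 6, 12] need no modulus of continuity, but they rely on tame estimates, which are not assumed here.

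Our aim is to determine how far the inverse bound and the smoothness in (2) can be weakened together. We replace the first by a function $M(\delta)$ of the loss $\delta$, and the second by a concave modulus $\omega$. Set
$$\Gamma(s)=\inf\left\{\frac{\delta}{\log\frac1{M(\delta)\omega(s)}}\ :\ 0<\delta\le1,\ M(\delta)\omega(s)\le\tfrac12\right\},\tag{3}$$
with $\inf\emptyset=+\infty$. This is the least loss of regularity per unit decrease of the logarithm of the step length. We call $(M,\omega)$ *admissible* if
$$\int_0\Gamma(s)\,\frac{ds}{s}<\infty,\tag{4}$$
meaning that the integral converges near $0$.

Theorem 4.1 shows that (4) gives semilocal convergence, and it contains the theorem of [15]. Theorem 4.2 shows that if (4) fails, the method can break down for the pair $(32M,\omega)$, however small the initial residual and however the norms of the scale are selected. Two special cases of (4) are
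$$\int_0^1\log^+\log^+M(\delta)\,d\delta<\infty\ \ \text{ for }\omega(s)=cs^\nu,\qquad\quad \int_0\omega(s)^{1/a}\,\frac{ds}s<\infty\ \ \text{ for }M(\delta)=C\delta^{-a}.$$

The decreasing norms and the infinite product (10) below are borrowed from the small divisor literature. For Newton's method on smooth equations, the sufficiency of the first special case is essentially a Bruno-type theorem. To our knowledge, the joint criterion (4), its necessity, and the convergence of the Newton-secant method for (1) with unbounded inverses are new.

Section 2 contains the definitions and Section 3 the algorithm. Section 4 proves the main theorem and its converse. Section 5 treats a small divisor problem with an inequality constraint.

## 2. Preliminaries

### 2.1. Divided differences

**Definition 2.1.** A *first order divided difference* of $g$ at $v\ne w$ is an operator $[v,w;g]\in\mathcal L(X,Y)$ with $[v,w;g](w-v)=g(w)-g(v)$. A *second order divided difference* at distinct $v,w,z$ is an operator $[v,w,z;g]\in\mathcal L(X,\mathcal L(X,Y))$ with $[v,w,z;g](z-v)=[w,z;g]-[v,w;g]$.

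Second order differences serve only for the comparison with [15].

### 2.2. Convex processes on a scale

The map $T(v,w)$ is a convex process, with inverse $T^{-1}(v,w)y=\{d: A(v,w)d\in y+K\}$. The norm of the inverse is $\sup_{\|y\|\le1}\inf\{\|d\|:d\in T^{-1}(v,w)y\}$. We recall a special case of Robinson's perturbation theorem.

**Theorem 2.1** ([17, Theorem 5]). *Let $A,\Delta\in\mathcal L(X,Y)$ and $Td=Ad-K$. If $T$ is onto, $\|T^{-1}\|\le B$ and $B\|\Delta\|<1$, then $T-\Delta$ is onto and $\|(T-\Delta)^{-1}\|\le B/(1-B\|\Delta\|)$.*

A *scale* is a family of Banach spaces $(X_\sigma)_{0\le\sigma\le1}$ such that $X_\sigma\subset X_{\sigma'}$ and $\|\cdot\|_{\sigma'}\le\|\cdot\|_\sigma$ for $\sigma'\le\sigma$. The constant scale $X_\sigma=X$ is allowed.

Throughout, $(X_\sigma)$ and $(Y_\sigma)$ are scales with $X_0=X$ and $Y_0=Y$, and each $X_\sigma$ is reflexive. Given $x_0\in X_1$ and $R>0$, let $U_\sigma$ be the closed ball of $X_\sigma$ with center $x_0$ and radius $R$. As maps from $X$ to $Y$, the function $f$ is Fréchet differentiable near $U_0$, while $g$ is continuous and has first order divided differences on $U_0$.

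We put $\|y\|_\sigma=+\infty$ for $y\notin Y_\sigma$ and $\rho_\sigma(y)=\inf_{y'\in K}\|y-y'\|_\sigma$. Since $K+K\subset K$,
$$\rho_\sigma(y+y')\le\rho_\sigma(y)\qquad(y'\in K).\tag{5}$$

The function $M:(0,1]\to(0,\infty)$ is always nonincreasing. The function $\omega:[0,\infty)\to[0,\infty)$ is always continuous, concave and nondecreasing, and it vanishes exactly at $0$. Hence $\Gamma$ is nondecreasing, and
$$\omega(\lambda s)\ge\min\{1,\lambda\}\,\omega(s)\qquad(\lambda,s\ge0).\tag{6}$$

**Definition 2.2.** Problem (1) is *of type* $(M,\omega,R)$ if the following hold for all $0<\delta\le\sigma\le1$ and all $v,w,z\in U_\sigma$ with $v\neq w$:

(a) for each $y\in Y_\sigma$ there is $d\in T^{-1}(v,w)y\cap X_{\sigma-\delta}$ with $\|d\|_{\sigma-\delta}\le M(\delta)\|y\|_\sigma$;

(b) $\rho_\sigma\big(F(z)-F(w)-A(v,w)(z-w)\big)\le\omega\big(\max\{\|w-v\|_\sigma,\|z-w\|_\sigma\}\big)\,\|z-w\|_\sigma$.

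Condition (a) is required throughout the ball. It does not require $T(v,w)$ to carry any $X_\sigma$ onto $Y_\sigma$.

### 2.3. Majorizing sequences

We use the majorant principle of Kantorovich (see [16]), written in terms of increments.

**Definition 2.3.** Positive sequences $(\delta_k)_{k\ge2}$ and $(\tau_k)_{k\ge0}$ form a *majorizing pair* if $\sum\delta_k\le\frac12$, $\sum\tau_k<\infty$, and
$$M(\delta_{k+1})\,\omega(\max\{\tau_{k-1},\tau_k\})\,\tau_k\le\tau_{k+1}\qquad(k\ge1).\tag{7}$$

## 3. Description of the algorithm

Choose positive numbers $(\delta_k)_{k\ge2}$ with sum at most $\frac12$. Define the *levels* $\sigma_0=1$, $\sigma_1=\frac12$ and $\sigma_k=\sigma_{k-1}-\delta_k$ for $k\ge2$. They are all positive. Starting from distinct $x_0,x_1\in X_1$, the iterate $x_{k+1}$ is any solution of
$$\text{minimize }\big\{\|x-x_k\|_{\sigma_k}\ :\ x\in X_{\sigma_k},\ F(x_k)+A(x_{k-1},x_k)(x-x_k)\in K\big\}.\tag{8}$$
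We write $s_k=\|x_{k+1}-x_k\|_{\sigma_k}$ for $k\ge0$.

> **Algorithm.** Newton-secant-scale $(f,g,K,x_0,x_1,(\sigma_k))$. For $k=1,2,\dots$:
>
> 1. If (8) is infeasible, report failure.
> 2. Take a solution $x_{k+1}$ of (8).
> 3. If $x_{k+1}=x_k$, return $x_k$.

**Remark 1.** On a constant scale the levels play no role, and this is the method of [15].

**Remark 2.** If $x_{k+1}=x_k$, then $F(x_k)\in K$. In that case we continue the sequence as a constant.

**Remark 3.** The feasible set of (8) is closed and convex in the reflexive space $X_{\sigma_k}$. So (8) has a solution whenever it is feasible.

**Remark 4.** Suppose that (a) holds, that $x_{k-1},x_k\in U_{\sigma_{k-1}}$ are distinct, and that $\rho_{\sigma_{k-1}}(F(x_k))<\infty$. Take any $y'\in K$ with $y=y'-F(x_k)\in Y_{\sigma_{k-1}}$. The vector $d$ given by (a) satisfies $F(x_k)+A(x_{k-1},x_k)d\in y'+K\subset K$. Thus (8) is feasible, and taking the infimum over $y'$ gives
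$$s_k\le M(\sigma_{k-1}-\sigma_k)\,\rho_{\sigma_{k-1}}(F(x_k)).\tag{9}$$

## 4. Convergence analysis of the algorithm

We begin with two propositions on scalar quantities. The first builds a majorizing pair from (4).

**Proposition 4.1.** *Let $(M,\omega)$ be admissible and put $G(s)=\Gamma(s)+s$. Let $\alpha>0$ be so small that*
$$\alpha\le M(1)\omega(1)\qquad\text{and}\qquad\int_0^{\alpha^{1/3}}G(s)\,\frac{ds}s\le\frac1{12}.$$
*Then there is a majorizing pair with $\tau_0=\tau_1=\alpha$ and $\tau_k\le2^{-\lfloor k/2\rfloor}\alpha$.*

*Proof.* The integral bound implies that $\alpha<1$ and that $\Gamma$ is finite on $(0,\alpha]$. Set $a_0=\alpha$. Given $a_j$, use (3) to choose $\eta_j\in(0,1]$ with
$$\kappa_j:=M(\eta_j)\omega(a_j)\le\tfrac12,\qquad \eta_j\le G(a_j)\log(1/\kappa_j),$$
and set $a_{j+1}=\kappa_ja_j$.

By (6), $\kappa_j\ge M(1)\omega(1)a_j\ge a_j^2$. Hence $s^{1/3}\ge a_j$ for $s\in[a_{j+1},a_j]$, and
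$$\sum_j\eta_j\le\sum_j\int_{a_{j+1}}^{a_j}G(s^{1/3})\frac{ds}s=3\int_0^{\alpha^{1/3}}G(s)\frac{ds}{s}\le\frac14 .$$
Put $\tau_{2j}=\tau_{2j+1}=a_j$ and $\delta_{2j+2}=\delta_{2j+3}=\eta_j$, so that $\sum\delta_k\le\frac12$. The left side of (7) equals $a_{j+1}$ for $k=2j+1$, and $\kappa_ja_{j+1}$ for $k=2j+2$. In both cases the right side is $a_{j+1}$. $\square$

**Proposition 4.2.**

*(i) Let $\omega(s)=cs^\nu$ with $0<\nu\le1$. Then $(M,\omega)$ is admissible if and only if $\int_0^1\log^+\log^+M<\infty$. In that case, for each $p>1$ there are $\delta_k>0$ with $\sum_{k\ge2}\delta_k\le\frac12$ and*
$$P:=\prod_{k\ge2}\big(M(\delta_k)/M(1)\big)^{p^{-k}}<\infty.\tag{10}$$

*(ii) Let $M(\delta)=C\delta^{-a}$ with $a>0$. Then $(M,\omega)$ is admissible if and only if $\int_0\omega(s)^{1/a}\,ds/s<\infty$.*

*(iii) If $\delta^aM(\delta)$ is nonincreasing for some $a>0$, then multiplying $M$ by a positive constant does not affect admissibility.*

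*Proof.* (i) Let $\mu(u)$ be the measure of $\{\delta\in(0,1]:\log M(\delta)>u\}$. For any $\lambda>1$, the log-log integral is finite exactly when $\sum_{k\ge1}\mu(\lambda^k)<\infty$. By monotonicity, the inequality $\log M(\delta)\le u$ holds if $\delta>\mu(u)$, and it implies $\delta\ge\mu(u)$. Let $J_k=\{s:2^k\le\log(1/s)\le2^{k+1}\}$, so that $\int_{J_k}ds/s=2^k$.

Suppose that the log-log integral is finite. For large $k$, take $\delta=\mu(2^{k/2})+2^{-k}\le1$. For $s\in J_k$,
$$\log\frac1{M(\delta)\omega(s)}\ge\nu2^k-\log c-2^{k/2}\ge\nu2^{k-1}\ge\log2 .$$
Thus $\int_{J_k}\Gamma\,ds/s\le\frac2\nu\big(\mu(2^{k/2})+2^{-k}\big)$, which is summable.

Conversely, let $k$ be large, $s\in J_k$ and $M(\delta)\omega(s)\le\frac12$. Then $\log M(\delta)\le2^{k+2}$. Since $M(\delta)\ge M(1)$, also $\log\frac1{M(\delta)\omega(s)}\le2^{k+2}$. Hence $\int_{J_k}\Gamma\,ds/s\ge\mu(2^{k+2})/4$, and (4) forces the log-log integral to be finite.

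For (10), take $\delta_k=\mu(p^{k/2})+2^{-k}$ for $k\ge k_0$, with $k_0$ so large that these terms sum to at most $\frac14$. Choose the remaining $\delta_k$ positive with sum at most $\frac14$. Then $\log M(\delta_k)\le p^{k/2}$ for $k\ge k_0$, so $P<\infty$.

(ii) Substitute $u=\log\frac1{M(\delta)\omega(s)}$ in (3). For small $s$ this gives $\Gamma(s)=(C\omega(s))^{1/a}\min_{u\ge\log2}e^{u/a}/u$.

(iii) Decreasing $M$ does not increase $\Gamma$. It therefore suffices to pass from an admissible pair $(M,\omega)$ to $(\lambda^aM,\omega)$ with $\lambda>1$. As $s\to0$,
$$G(s)\log(1/s)\le2\int_s^{\sqrt s}G(u)\,\frac{du}u\to0 .$$
For small $s$, choose $\delta$ with $M(\delta)\omega(s)\le\frac12$ and $\delta\le G(s)\log\frac1{M(\delta)\omega(s)}$. By (6), $\delta\le2G(s)\log(1/s)$, so $\lambda\delta\le1$ when $s$ is small enough. Since $\lambda^aM(\lambda\delta)\le M(\delta)$, the function (3) of the new pair is at most $\lambda G(s)$. $\square$

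The main result follows.

**Theorem 4.1.** *Let (1) be of type $(M,\omega,R)$, and let $(\delta_k),(\tau_k)$ be a majorizing pair with $\sum\tau_k\le R$. Suppose that (8) is feasible for $k=1$, and that $s_0\le\tau_0$ and $s_1\le\tau_1$. Then the algorithm never fails. Every sequence it generates stays in $U_0$ and converges in $X$ to a solution $x^*$ of (1), with*
$$\|x^*-x_k\|_0\le\sum_{i\ge k}\tau_i .\tag{11}$$
*In particular:*

*(i) If $(M,\omega)$ is admissible, these conclusions hold whenever $s_0,s_1\le\alpha$, where $\alpha\le R/4$ and the majorizing pair are as in Proposition 4.1. The number $\alpha$ and the levels depend only on $M,\omega,R$.*

*(ii) Let $\omega(s)=cs^\nu$ with $0<\nu\le1$, and let $\int_0^1\log^+\log^+M<\infty$. Put*
$$p=\frac{1+\sqrt{1+4\nu}}2,\qquad\beta=(cM(1))^{-1/\nu},$$
*and take $(\delta_k)$ and $P$ as in (10). Suppose that for some $h>0$*
$$s_0\le\beta h,\qquad s_1\le\beta h^p,\qquad Q:=hP<1,\qquad\frac{\beta Q}{1-Q^{p-1}}\le R .$$
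*Then the conclusions hold, and*
$$\|x^*-x_k\|_0\le\frac{\beta\,Q^{p^k}}{1-Q^{p^k(p-1)}} .\tag{12}$$
*For $\nu=1$, the R-order is thus at least $(1+\sqrt5)/2$.*

By (9), the requirements on the first step in (i) and (ii) are met as soon as $\|x_1-x_0\|_1$ and $\rho_1(F(x_1))$ are small enough.

*Proof.* We show by induction that $s_k\le\tau_k$. Let $k\ge1$, and suppose that $x_0,\dots,x_{k+1}$ are defined and $s_i\le\tau_i$ for $i\le k$. By Remark 2 we may assume that consecutive iterates are distinct. For $j\le k+1$,
$$\|x_j-x_0\|_{\sigma_k}\le\sum_{i<j}s_i\le R,$$
so these iterates lie in $U_{\sigma_k}$.

Write $F(x_{k+1})=y_k+E_k$, where $y_k=F(x_k)+A(x_{k-1},x_k)(x_{k+1}-x_k)\in K$. By (5) and (b),
$$\rho_{\sigma_k}(F(x_{k+1}))\le\rho_{\sigma_k}(E_k)\le\omega(\max\{\tau_{k-1},\tau_k\})\,\tau_k .\tag{13}$$
By Remarks 3 and 4, the next subproblem has a solution. By (9) and (7), each of its solutions satisfies $s_{k+1}\le\tau_{k+1}$. This completes the induction.

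Since $\|x_{k+1}-x_k\|_0\le\tau_k$, the sequence converges to some $x^*\in U_0$, and (11) holds. By (13) or Remark 2, $\rho_0(F(x_k))\to0$. As $F$ is continuous and $K$ is closed, $F(x^*)\in K$.

Statement (i) follows from Proposition 4.1, which gives $\sum\tau_k\le4\alpha$.

For (ii), define
$$Q_0=Q_1=h,\qquad Q_k=Q_{k-1}\big(M(\delta_k)/M(1)\big)^{p^{-k}}\quad(k\ge2),\qquad\tau_k=\beta Q_k^{p^k}.$$
The sequence $(Q_k)$ is nondecreasing with limit $Q<1$, so $\max\{\tau_{k-1},\tau_k\}\le\beta Q_k^{p^{k-1}}$. Since $p^2=p+\nu$, the left side of (7) is at most
$$\frac{M(\delta_{k+1})}{M(1)}\,\beta\,Q_k^{\nu p^{k-1}+p^k}=\tau_{k+1}.$$
Finally, $\tau_i\le\beta Q^{p^i}$ and $p^{k+l}\ge p^k+lp^k(p-1)$. Summing a geometric series, as in [4, 15], bounds $\sum_{i\ge k}\tau_i$ by the right side of (12). For $k=0$ this bound is at most $R$. $\square$

**Corollary 4.1.** *Let $X$ be reflexive and $T(x_0,x_1)$ onto. Assume (2) on the ball with center $x_0$ and radius $R=\alpha\sum_{k\ge0}q^{u_k-1}$, where $u_0=u_1=1$ and $u_{k+1}=u_k+u_{k-1}$. Then every sequence generated by the method of [15] converges to a solution of (1), and with $p=(1+\sqrt5)/2$,*
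$$\|x^*-x_k\|\le\frac{\alpha\,q^{p^{k-1}}}{q\,\big(1-q^{p^{k-1}(p-1)}\big)} .$$

This recovers [15, Theorem 4.1], with the exponent $p^k/\sqrt5$ of that paper raised to $p^{k-1}$.

*Proof.* Use constant scales. Theorem 2.1 and reflexivity give (a) with $M\equiv M_0$.

The part of the linearization error due to $f$ has norm at most $\frac L2\|z-w\|^2$. The part due to $g$ vanishes if $z\in\{v,w\}$, and otherwise equals $[v,w,z;g](z-v)(z-w)$. So (b) holds with $\omega(s)=(L/2+2H)s$.

Since $M_0(L/2+2H)\alpha\le q$, the sequence $\tau_k=\alpha q^{u_k-1}$ satisfies (7). Now use (11) and $u_k\ge p^{k-1}$. $\square$

We turn to the converse. The counterexamples consist of one inequality in finitely many unknowns, with $g=0$. They therefore apply to Robinson's Newton method too. Forcing a method to use one coordinate per step is a familiar device in complexity lower bounds; see for instance [3].

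**Theorem 4.2.** *Suppose that $(M,\omega)$ is not admissible, and let $R,\varepsilon>0$.*

*(i) There is a problem of type $(32M,\omega,R)$, with $X=\mathbb R^n$, $Y=\mathbb R$, $K=\mathbb R_-$ and $g=0$, and there are starting points with $0<\|x_1-x_0\|_1\le\varepsilon$ and $\|F(x_1)\|_1\le\varepsilon$, such that the algorithm fails for every choice of the levels.*

*(ii) If $\delta^aM(\delta)$ is nonincreasing for some $a>1$, there is a problem of the same form and type, with the same bounds at the starting points, that has no solution in $X$.*

*Proof.* Since (4) fails and $\Gamma$ is nondecreasing, $\Gamma$ is positive. Also $M$ is unbounded, for otherwise $\Gamma$ would vanish near $0$. Put $M(\delta)=M(1)$ for $\delta>1$. Let $m=2$ in case (i) and $m=2+\frac2{a-1}$ in case (ii).

Choose $r_0\in(0,1)$ with
$$r_0\le\min\{\varepsilon,M(1)\},\qquad M(1)\omega(r_0)\le\tfrac12,\qquad4r_0\le R\,\omega(R).$$
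In case (ii), require also $r_0^{m-2}\le\frac12$ and $r_0\le2^{-a}M(1)/R$.

*Step 1: a weight and a mesh.* The function $\Gamma$ is finite on $(0,r_0]$, and $\int_0\Gamma(u^m)\,du/u=\infty$. Hence the equation
$$\int_{r(t)}^{r_0}\Gamma(u^m)\,\frac{du}u=2t\tag{14}$$
defines a positive decreasing function $r$ on $[0,1]$, with $r(0)=r_0$.

We construct points $t_0\le0<t_1<\dots<t_n=1$ such that the numbers $\eta_j=t_j-t_{j-1}$ and $c_j=r(t_j)^{m-2}\le1$ satisfy
$$c_j\,r(t_j)\,M(2\eta_j)\ge R\qquad(1\le j\le n).\tag{15}$$
In case (i) we have $c_j=1$. We take $t_j=j/n$, with $n$ so large that $r(1)M(2/n)\ge R$.

In case (ii) we start at $1$ and apply $t\mapsto t-r(t)^{m-2}$ until a nonpositive point is reached. This takes finitely many steps, because $r\ge r(1)>0$. Then $\eta_j=c_j\le\frac12$ and $\sum c_j=1-t_0\le2$. The left side of (15) is at least
$$2^{-a}M(1)\,\eta_j^{1-a}\,r(t_j)=2^{-a}M(1)/r(t_j)\ge R .$$

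*Step 2: the problem.* For $t\in[0,1]$, put
$$W_j(t)=c_j\,r(t_j)\,M(\max\{t,t_j\}-t_{j-1}).$$
Let $\lambda_j(t)$ be the largest number of the form $2^{i+j/n}$, $i\in\mathbb Z$, that does not exceed $16W_j(t)$. Then $\lambda_j$ is nonincreasing and $8W_j\le\lambda_j\le16W_j$. For each $t$, the numbers $\lambda_1(t),\dots,\lambda_n(t)$ are distinct. By (15),
$$\lambda_j(t)\ge8R\qquad\text{for }t\le t_j+\eta_j.\tag{16}$$
Writing $x=(x^1,\dots,x^n)$, define scales on $\mathbb R^n$ and $\mathbb R$ by
$$\|x\|_{1-t}=\sum_j\lambda_j(t)|x^j|,\qquad\|y\|_{1-t}=r(t)|y| .$$

Let $\varphi(u)=u(1-u^2)^2$ for $|u|\le1$, and $\varphi(u)=0$ otherwise. Then $|\varphi|\le\frac13$ and $|\varphi'|\le1$. The derivative $\varphi'$ is Lipschitz with constant $8$, and $\varphi'\ge\frac12$ on $[-\frac14,\frac14]$. Set
$$f(x)=1-\sum_jc_j\varphi(x^j),\qquad x_1=0,$$
and take $x_0\neq0$ with $\|x_0\|_1\le\min\{\varepsilon,R\}$. Note that $\|f(x_1)\|_1=r_0\le\varepsilon$.

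*Step 3: condition (a).* Let $\sigma=1-t>0$, and choose $j$ with $t_{j-1}\le t<t_j$. If $w\in U_\sigma$, then $\|w\|_\sigma\le2R$, so $|w^j|\le\frac14$ by (16). Let $e_j$ be the $j$th coordinate vector. Then $d=-y\,e_j/(c_j\varphi'(w^j))$ satisfies $f'(w)d=y$, and
$$\|d\|_{\sigma-\delta}\le\frac{32\,W_j(t+\delta)}{c_j}|y|\le32\,r(t)M(\delta)|y|=32M(\delta)\|y\|_\sigma .$$

*Step 4: condition (b).* We claim that for all $j$ and $t$,
$$4c_j\,r(t)\le\lambda_j(t)\,\omega(\lambda_j(t)).\tag{17}$$
For $t\le t_j+\eta_j$, this follows from (16) and $4r_0\le R\omega(R)$.

For $t>t_j+\eta_j$, put $D=t-t_{j-1}$ and $s=r(t_j)^m$. Then $\lambda_j(t)\ge8M(1)r(t_j)^{m-1}\ge s$. By (14) and the monotonicity of $\Gamma$,
$$D\le2(t-t_j)\le\Gamma(s)\log\frac{r(t_j)}{r(t)} .$$
If $M(D)\omega(s)\le\frac12$, then (3) with $\delta=\min\{D,1\}$ gives $\Gamma(s)\le D/\log\frac1{M(D)\omega(s)}$. Hence $r(t)/r(t_j)\le M(D)\omega(s)$. If $M(D)\omega(s)>\frac12$, then $r(t)/r(t_j)\le1<2M(D)\omega(s)$. In both cases
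$$4c_jr(t)\le8c_jr(t_j)M(D)\,\omega(s)=8W_j(t)\,\omega(s)\le\lambda_j(t)\,\omega(\lambda_j(t)),$$
which proves (17).

Now let $d=z-w$ and $\sigma=1-t$. The bounds on $\varphi'$, followed by (17) and (6), give
$$\begin{aligned}\|f(z)-f(w)-f'(w)d\|_\sigma&\le\sum_j4c_jr(t)\,|d^j|\min\{1,|d^j|\}\\&\le\sum_j\lambda_j(t)|d^j|\;\omega\big(\lambda_j(t)|d^j|\big)\le\omega(\|d\|_\sigma)\|d\|_\sigma .\end{aligned}$$
The problem is therefore of type $(32M,\omega,R)$.

*Step 5: conclusion.* In case (ii), $f\ge1-\frac13\sum c_j\ge\frac13$ everywhere, so there is no solution.

In case (i), suppose that $x_k\in\{0,1\}^n$, as holds for $k=1$. Let $J$ be the set of indices of its zero coordinates. We have $\varphi(0)=\varphi(1)=\varphi'(1)=0$ and $\varphi'(0)=1$. So $f(x_k)=1$, and the constraint in (8) on $d=x-x_k$ reads $\sum_{j\in J}d^j\ge1$.

If $J\ne\emptyset$, the unique shortest step is $e_j$, where $j\in J$ has the least weight at the current level. Each step thus changes one zero into a one. Whatever the levels, $x_{n+1}=(1,\dots,1)$, and the next subproblem is infeasible. $\square$

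**Corollary 4.2.** *Fix $R>0$. Suppose that $\omega(s)=cs^\nu$ with $0<\nu\le1$, or that $\delta^aM(\delta)$ is nonincreasing for some $a>0$. The following are equivalent:*

*(A) The pair $(M,\omega)$ is admissible.*

*(B) There is $\varepsilon>0$ such that, for every problem of type $(M,\omega,R)$ with $0<\|x_1-x_0\|_1\le\varepsilon$ and $\rho_1(F(x_1))\le\varepsilon$, the algorithm converges to a solution for some choice of the levels.*

*If $\delta^aM(\delta)$ is nonincreasing for some $a>1$, they are also equivalent to:*

*(C) There is $\varepsilon>0$ such that every such problem has a solution.*

*Proof.* Theorem 4.1(i) and (9) show that (A) implies (B), and (B) implies (C). If (A) fails, then $(M/32,\omega)$ is not admissible, by Proposition 4.2(i) or (iii). Apply Theorem 4.2 to that pair. $\square$

These converse statements concern the class of all scales. A particular scale with more structure may permit weaker assumptions.

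## 5. An example

Let $\gamma\in\mathbb R$ satisfy $|e^{in\gamma}-1|\ge c_0|n|^{-b}$ for all integers $n\ne0$, where $c_0,b>0$. For a $2\pi$-periodic function $u$, write $u^+=u(\cdot+\gamma)$ and let $\langle u\rangle$ be its mean. Given $0<\nu\le1$ and a small $\varepsilon>0$, we seek a real analytic periodic function $u$ and a number $\mu$ such that, for all real $\theta$,
$$\begin{cases}u^+-u-\mu-\varepsilon\sin\theta-u^2\cos\theta=0,\\ \varepsilon\cos\theta-u+|u|^{1+\nu}\le0.\end{cases}\tag{18}$$

For $-1\le\sigma\le1$, let $\mathcal H_\sigma$ be the Hilbert space of real periodic functions with finite norm
$$\|u\|_\sigma=C_0\Big(\sum_n(1+|n|)^2e^{2(1+\sigma)|n|}|\hat u_n|^2\Big)^{1/2}.$$
By the Young and Cauchy–Schwarz inequalities, we can fix $C_0$ so that $\|uv\|_\sigma\le\|u\|_\sigma\|v\|_\sigma$ and $\|u\|_\infty\le\|u\|_\sigma$ for all $\sigma$. Take
$$X_\sigma=\mathcal H_\sigma\times\mathbb R,\qquad Y_\sigma=\mathcal H_\sigma\times C(\mathbb T),\qquad K=\{0\}\times\{y:y\le0\},$$
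with the sum norms. Let $g(u,\mu)=(-u^2\cos\theta,|u|^{1+\nu})$, and let $f$ be the remaining affine part of (18). We start from $x_0=(0,0)$ and $x_1=(0,\varepsilon)$.

At points with first components $v,w$, we use the divided difference
$$(d,\xi)\mapsto\big(-(v+w)d\cos\theta,\ \ell d\big),\qquad \ell=\int_0^1\chi'(v+t(w-v))\,dt,\quad\chi=|\cdot|^{1+\nu}.$$
Since $\chi'$ is $\nu$-Hölder, (b) holds for $R\le1$ with $\omega(s)=cs^\nu$ and a suitable $c$.

To check (a), we use the classical reduction of a difference equation to constant coefficients. Below, $C$ and $C_1$ denote constants independent of $\sigma$, $\delta$, $\varepsilon$ and of the small radius $R$. For $\lambda\ge\frac12$, let $S_\lambda y$ be the function with mean zero and Fourier coefficients $\hat y_n/(e^{in\gamma}-\lambda)$ for $n\ne0$. Since $|e^{in\gamma}-\lambda|^2\ge\lambda|e^{in\gamma}-1|^2$,
$$(S_\lambda y)^+-\lambda S_\lambda y=y-\langle y\rangle,\qquad\|S_\lambda y\|_{\sigma-\delta}\le C\delta^{-b}\|y\|_\sigma.\tag{19}$$

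Let $\sigma>0$, $\|v\|_\sigma,\|w\|_\sigma\le R$ and $m=1+(v+w)\cos\theta$. Given $y=(y_1,y_2)\in Y_\sigma$, we must solve
$$d^+-md-\xi=y_1,\qquad-(1-\ell)d\le y_2 .\tag{20}$$
For small $R$ we have $|\ell|\le\frac12$ and $\|\log m\|_\sigma\le CR$. Put
$$\lambda=e^{\langle\log m\rangle},\qquad\psi=S_1\log m,\qquad E=e^{-\psi^+}.$$
Then $m=\lambda e^{\psi^+-\psi}$ and $|\lambda-1|\le CR$. Jensen's inequality gives $\langle E\rangle\ge1$. For any number $\zeta\ge0$, the formulas
$$\xi=\frac{(1-\lambda)\zeta-\langle Ey_1\rangle}{\langle E\rangle},\qquad z=\zeta+S_\lambda\big(E(y_1+\xi)\big),\qquad d=e^\psi z$$
give $z^+-\lambda z=E(y_1+\xi)$, which is the equation in (20).

By (19), $\|\psi\|_{-1/2}\le CR$. Hence $e^\psi\ge\frac12$ for small $R$. Applying (19) between the levels $-\frac12$ and $-1$, we also get
$$|\xi|+\|z-\zeta\|_\infty\le C_1(\|y_1\|_\sigma+R\zeta).$$
Fix such an $R$ with $C_1R\le\frac12$, and take $\zeta=2C_1\|y_1\|_\sigma+8\|y_2\|_\infty$. Then $z\ge4\|y_2\|_\infty$, so $(1-\ell)d\ge\|y_2\|_\infty$. This gives the inequality in (20).

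Finally, apply (19) with loss $\delta/2$, first to $\psi$ and then to $z$. This yields $\|(d,\xi)\|_{\sigma-\delta}\le M(\delta)\|y\|_\sigma$ with
$$M(\delta)=\exp(C\delta^{-b}).$$
The function $\log^+\log^+M$ is integrable, and both $\|x_1-x_0\|_1$ and $\|F(x_1)\|_1$ are $O(\varepsilon)$. By Theorem 4.1(ii), for small $\varepsilon$ and suitable levels the algorithm converges to a solution of (18), with R-order at least $(1+\sqrt{1+4\nu})/2$.

The theorem of [15] applies in none of the pairs $(X_\sigma,Y_\sigma)$. Indeed, the first component of $A(x_0,x_1)$ is $(d,\xi)\mapsto d^+-d-\xi$. If it mapped $X_\sigma$ onto $\mathcal H_\sigma$, the open mapping theorem would give $\inf_{n\ne0}|e^{in\gamma}-1|>0$, which is false.
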